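# Exact Error and Bias of Gaussian Variational Estimation for Multidimensional Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational EM (GVEM) fits multidimensional item response models by maximizing a closed-form lower bound on the marginal likelihood. For $N$ persons and $J$ items, Cho, Wang, Zhang, and Xu (2021) bounded its error in the two-parameter model by a multiple of $(1/N+1/J)^{1/2}$. They left parameter consistency in the three-parameter model open. We study the unconstrained maximizer of the bound in exploratory analysis under both models. We show that its mean squared error has order $1/N+1/J$, and we find the exact leading term. The item parameters, including the guessing probabilities, converge at rate $N^{-1/2}+J^{-1}$ with an explicit bias of order $1/J$. They are asymptotically normal around the true values when $N=o(J^2)$, and this condition cannot be weakened in general. These results assume a fixed number of light-tailed continuous traits, bounded true item parameters with a nondegenerate limiting distribution, and $N,J\to\infty$ with $\log J=o(N)$. The three-parameter model also requires dispersed discriminations, positive guessing probabilities and a positive trait density. Under second-moment bounds alone, we give a finite-sample bound of order $1/N+1/J$, up to a logarithm, for the response probabilities.

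**Keywords:** Multidimensional IRT, Variational Inference, Asymptotic Bias, Guessing Parameter

## 1 Introduction

Large assessments measure several abilities at once, and multidimensional item response theory (MIRT) is a standard tool for analyzing them. The marginal likelihood of a MIRT model requires one multivariate integral per examinee. The Gaussian variational EM (GVEM) algorithm of Cho et al. (2021) avoids these integrals by maximizing a lower bound. The aim of this paper is to determine how accurate the resulting estimator is.

Suppose that $N$ persons give binary responses $Y_{ij}$ to $J$ items. Given the traits $\theta_i\in\mathbb R^K$, the responses are independent with success probabilities

$$P(\theta_i,\beta_j)=c_j+(1-c_j)\,\sigma(\alpha_j^\top\theta_i-b_j),\qquad \sigma(m)=\frac{e^m}{1+e^m}.\tag{1}$$

In the three-parameter model (M3PL), $\beta_j=(\alpha_j,b_j,c_j)$. In the two-parameter model (M2PL), $c_j=0$ and this coordinate is omitted everywhere. Stars mark true values, $K$ is fixed and known, and $n=\min(N,J)$.

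Let $\Theta$ and $A$ have rows $\theta_i^\top$ and $\alpha_j^\top$, and let the rows of $\hat\Theta$ be drawn from the fitted variational distributions $\hat q_i$. For the M2PL model with bounded true parameters, Theorem 1 of Cho et al. (2021) gives a bound of order $n^{-1/2}$ on

$$\mathcal E=\frac1{NJ}\,E_{\hat q}\big\|\hat\Theta\hat A^\top-\Theta^*A^{*\top}\big\|_F^2 .\tag{2}$$

Their statement is printed without the square. We compare with the squared version, which is the stronger reading and the form used by Chen, Li, and Zhang (2019).

Sharper theory is available for other estimators. Constrained joint maximum likelihood attains the minimax rate $1/n$ when the traits are bounded fixed effects (Chen, Li, & Zhang, 2020; Chen & Li, 2022). Its limiting distributions are also known (Wang, 2022; Cui & Xu, 2025). The closest work is that of Cui and Xu (2026), who proved consistency and asymptotic normality of the marginal maximum likelihood estimator. Their theory does not concern the GVEM objective, and it has three further restrictions: (i) the item log-likelihoods must be concave, which excludes the M3PL model; (ii) the estimator is confined to a set with bounded, well-conditioned item parameters and controlled trait estimates; (iii) $N$ and $J$ must be polynomially related.

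For Gaussian variational approximation, rates and limiting distributions are known in a Poisson mixed model with finitely many parameters (Hall, Ormerod, & Wand, 2011; Hall, Pham, Wand, & Wang, 2011). For GVEM itself, Ma, Ouyang, Wang, and Xu (2024) discussed a bias in confirmatory discrimination estimates and reduced it by importance weighting.

In this paper we analyze the global maximizer of the GVEM bound, with no bounds imposed on slopes, intercepts or variational parameters. We first improve $n^{-1/2}$ to $(\log n)/n$ on the probability scale, assuming only bounded second moments. Under conditions (C1)–(C3) below and $\log J=o(N)$, we then find the leading term of $\mathcal E$ in both models. Under the same conditions we expand the item parameter estimates into a sampling error and an explicit bias. For the M3PL model, this answers under (C1)–(C3) the question raised in Remark 6 of Cho et al. (2021).

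Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows the references.

## 2 Gaussian Variational EM (GVEM)

GVEM gives person $i$ a distribution $q_i=N(\mu_i,\Sigma_i)$ and applies the quadratic bound of Jaakkola and Jordan (2000) to each logistic term. In the M3PL model it also introduces a Bernoulli guessing indicator for each response. The local variational parameters can be maximized out. Put

$$m_{ij}=\alpha_j^\top\mu_i-b_j,\qquad v_{ij}=\alpha_j^\top\Sigma_i\alpha_j,$$

$$g(t)=\log\{2\cosh(\sqrt t/2)\},\qquad \eta(\xi)=g'(\xi^2)=\frac{\tanh(\xi/2)}{4\xi}.$$

The best tangent point satisfies $\xi_{ij}^2=m_{ij}^2+v_{ij}$. After the Bernoulli parameter is also optimized, a response $y$ contributes

$$f(y;m,v,c)=\begin{cases}\log(1-c)-m/2-g(m^2+v),&y=0,\\[2pt] \log\{c+(1-c)e^{m/2-g(m^2+v)}\},&y=1.\end{cases}$$

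In exploratory analysis the working trait distribution is $\phi=N(0,I_K)$, so the variational lower bound is

$$L=\sum_{i=1}^N\sum_{j=1}^Jf(Y_{ij};m_{ij},v_{ij},c_j)-\sum_{i=1}^NKL(q_i\|\phi).\tag{3}$$

The *GVEM estimator* is any measurable maximizer of (3) over all $\alpha_j,b_j,\mu_i$, all $\Sigma_i\succ0$ and, in the M3PL model, all $c_j\in[0,1)$. A *near-maximizer* is a point with $L\ge\sup L-1$. Near-maximizers always exist, because $L\le0$.

## 3 Theoretical Properties

### 3.1 A Finite-Sample Bound

Write $P_{ij}^*=P(\theta_i^*,\beta_j^*)$ and $d_H^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$.

**Proposition 1** *In either model, let $N,J\ge3$ and fix true values with $N^{-1}\sum_i\|\theta_i^*\|^2\le C_1$ and $J^{-1}\sum_j\|\alpha_j^*\|^2\le C_1$. There is a constant $C=C(K,C_1)$ such that, with probability at least $1-e^{-(N+J)}$, every near-maximizer satisfies*

$$\frac1{NJ}\sum_{i,j}\Big[E_{\theta\sim q_i}d_H^2\{P(\theta,\beta_j),P_{ij}^*\}+d_H^2\{P(\mu_i,\beta_j),P^*_{ij}\}\Big]\le C\,\frac{\log n}{n}.\tag{4}$$

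**Remark 1** These assumptions are weaker than condition (A1) of Cho et al. (2021). Suppose that the true M2PL logits lie in a known bounded interval. Since $(p-p')^2\le d_H^2(p,p')$, the fitted logits clipped to that interval have mean squared error $O((\log n)/n)$.

### 3.2 The Exact Estimation Error

To remove the logarithm and the clipping, we use the following conditions.

**(C1).** The $\theta_i^*$ are independent draws from a law $F$ that has a density, mean $0$ and covariance $I_K$, and that satisfies $Ee^{t\|\theta\|}<\infty$ for all $t$.

**(C2).** The nonrandom sequence $\beta_1^*,\beta_2^*,\dots$ lies in a compact set $\mathcal B$. The empirical law $\Pi_J$ of its first $J$ terms converges weakly to a law $\Pi$, and $M=\int\alpha\alpha^\top d\Pi$ is positive definite.

**(C3).** (M3PL only.) The density of $F$ is positive everywhere. On $\mathcal B$ we have $\alpha\ne0$ and $0<c<1$. For some constant $C$, every slab of width $t$ in $\mathbb R^K$ contains at most $CJ(t+J^{-1/4})$ of $\alpha_1^*,\dots,\alpha_J^*$.

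Condition (C1) covers normal traits and bounded continuous traits. Correlated traits are covered by absorbing the square root of their covariance into $A^*$. The slab condition holds almost surely if the slopes are sampled independently from a bounded density on a bounded set.

Define the standardized gradients

$$x(\theta,\beta)=\frac{\partial_\beta P}{\sqrt{P(1-P)}},\qquad z(\theta,\beta)=\frac{\partial_\theta P}{\sqrt{P(1-P)}} .$$

The item information, the test information and the variational precision are

$$\mathcal I(\beta)=\int xx^\top dF,\qquad H(\theta)=\int zz^\top d\Pi,\qquad V(\theta)=\int2(1-c)\,\eta(\alpha^\top\theta-b)\,\alpha\alpha^\top d\Pi .$$

Let $\bar\theta=N^{-1}\sum_i\theta_i^*$, let $[\cdot]_{\alpha\alpha}$ denote the slope block of a matrix, and set

$$\kappa_H=\int\operatorname{tr}(MH^{-1})\,dF,\qquad\kappa_V=\int\operatorname{tr}(MV^{-1})\,dF,\qquad\kappa_I=\int\operatorname{tr}[\mathcal I^{-1}]_{\alpha\alpha}\,d\Pi .$$

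**Theorem 1** *Assume (C1) and (C2), and also (C3) in the M3PL model. Let $N,J\to\infty$ with $\log J=o(N)$. Then the GVEM estimator exists with probability tending to one. The three constants are finite and positive, and*

$$\mathcal E=\frac{\kappa_H+\kappa_V}{J}+\frac{\kappa_I}{N}+\bar\theta^\top M\bar\theta+o_P\Big(\frac1N+\frac1J\Big).$$

*In particular, $\mathcal E$ has exact order $1/N+1/J$ in probability.*

**Remark 2** The terms $\kappa_H/J$ and $\kappa_I/N$ are the inverse-information errors for estimating traits with known items and slopes with known traits. The term $\kappa_V/J$ is the spread of the $\hat q_i$, and it disappears if $\hat\Theta$ is replaced by the variational means. The remaining term is $O_P(1/N)$ and arises because the fitted traits are centered.

**Remark 3** The growth condition is close to necessary. Given the traits, each item is answered correctly by everyone with probability at least $\exp\{-C\sum_i(1+\|\theta_i^*\|)\}$, independently across items. If $\log J/N\to\infty$, such an item occurs with probability tending to one. The M2PL bound then has no maximizer, since it can always be increased by lowering that item's $b_j$.

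**Remark 4** The proof shows that $J\hat\Sigma_i$ approaches $V(\theta_i^*)^{-1}$ on average over persons, under the rotation fixed in Section 3.3. We have $zz^\top\preceq(1-c)\sigma'(m)\alpha\alpha^\top$ with $m=\alpha^\top\theta-b$, and $2\eta(m)/\sigma'(m)=\sinh(m)/m>1$ for $m\ne0$. Hence $V\succ H$ almost everywhere. The variational covariance therefore stays below the inverse information $(JH)^{-1}$ by a factor that does not tend to one as the test grows.

### 3.3 Item Parameters and Their Bias

The bias solves a linear integral equation. Define

$$k(\beta,\beta')=\int x(\theta,\beta)z(\theta,\beta)^\top H(\theta)^{-1}z(\theta,\beta')x(\theta,\beta')^\top dF(\theta),$$

$$(\mathcal Tu)(\beta)=\mathcal I(\beta)u(\beta)-\int k(\beta,\beta')u(\beta')\,d\Pi(\beta').$$

Let $\mathcal G$ be the space of functions $\beta\mapsto(G\alpha,w^\top\alpha,0)$ with $G\in\mathbb R^{K\times K}$ and $w\in\mathbb R^K$. These correspond to affine changes of the trait scale. For $a\in\{\theta,\beta\}$ and $m=\alpha^\top\theta-b$, put

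$$\chi_a(\theta,\beta)=-\frac{(1-c)\sigma''(m)\,\alpha^\top H^{-1}\alpha}{2P(1-P)}\,\partial_aP+E\Big[\partial_a\big\{f_v(Y;m,0,c)\,\alpha^\top\Sigma\alpha\big\}\Big]_{\Sigma=V(\theta)^{-1}} .$$

Here $f_v=\partial f/\partial v$ and $Y\sim\text{Bernoulli}(P)$, and the derivative is taken with $Y$ and $\Sigma$ fixed. Set

$$\rho_0(\theta)=H^{-1}\Big(\int\chi_\theta\,d\Pi-\theta\Big),\qquad s(\beta)=\int(\chi_\beta-xz^\top\rho_0)\,dF .$$

By Lemma 1 below, $\mathcal T\psi_0=s$ has a unique continuous solution on $\mathcal B$ that is orthogonal to $\mathcal G$ in $L^2(\Pi)$. Finally, let

$$\rho_1=\rho_0-H^{-1}\!\int zx^\top\psi_0\,d\Pi,\qquad\Delta=\int(\theta\rho_1^\top+\rho_1\theta^\top+H^{-1}+V^{-1})\,dF,$$

$$\psi(\beta)=\psi_0(\beta)+\Big(\tfrac12\Delta\alpha,\;-\alpha^\top\!\!\int\rho_1\,dF,\;0\Big).$$

The bound (3) is invariant under orthogonal transformations of the traits. We fix the rotation by making $(A^{*\top}A^*)^{-1}A^{*\top}\hat A$ symmetric and positive semidefinite. The sampling error has two parts,

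$$d_j=\frac{\mathcal I(\beta_j^*)^{-1}}N\sum_i\frac{(Y_{ij}-P_{ij}^*)\,\partial_\beta P(\theta_i^*,\beta_j^*)}{P_{ij}^*(1-P^*_{ij})},$$

$$d_j'=\frac1N\sum_i\Big(\tfrac12(\theta_i^*\theta_i^{*\top}-I_K)\alpha_j^*,\;-\alpha_j^{*\top}\theta_i^*,\;0\Big).$$

Let $\Gamma_j$ be the covariance matrix of $\sqrt N\,d_j'$.

**Theorem 2** *Under the assumptions of Theorem 1, put $r=N^{-1/2}+J^{-1}$. Then*

$$\hat\beta_j-\beta_j^*=d_j+d_j'+\frac{\psi(\beta_j^*)}J+\mathrm{rem}_j,$$

*where $J^{-1}\sum_j\|\mathrm{rem}_j\|^2=o_P(r^2)$ and $\mathrm{rem}_j=o_P(r)$ for each fixed $j$. Consequently,*

$$\frac1J\sum_j\|\hat\beta_j-\beta_j^*\|^2=O_P\Big(\frac1N+\frac1{J^2}\Big).$$

*If also $\sqrt N/J\to\kappa\in[0,\infty)$, then for each fixed $j$,*

$$\sqrt N(\hat\beta_j-\beta_j^*)\xrightarrow{d}N\big(\kappa\,\psi(\beta_j^*),\;\mathcal I(\beta_j^*)^{-1}+\Gamma_j\big).$$

The bias is present even when the normal trait model is correct.

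**Corollary 1** *Consider the M2PL model with $F=\phi$. Suppose that each trait is measured by a limiting fraction $1/K$ of the items, and that every item has slope $a>0$ on its own trait, zero slopes on the others, and $b_j^*=0$. Then*

$$\psi(\beta_j^*)=\big(-Ke^{a^2/2}\alpha_j^*,\;0\big).$$

*Hence neither the term $J^{-2}$ in Theorem 2 nor the condition $N=o(J^2)$ for a centered normal limit can be improved in general.*

**Remark 5** In this design GVEM shrinks each discrimination, to first order, by the fraction $e^{a^2/2}$ divided by the number of items per trait. Adding examinees does not reduce this shrinkage.

## 4 Discussions

Under (C1)–(C3) and $\log J=o(N)$, unconstrained GVEM has the error rate known to be minimax for the fixed-effects M2PL model. The variational approximation leaves covariances that are too small and an item bias of order $1/J$.

Our results have three limits. First, they concern global maximizers in exploratory analysis, and we do not show that the EM iterations reach one. Second, the exact expansions need nondegeneracy conditions that Cho et al. (2021) did not assume; without them we prove only Proposition 1. Third, (C3) excludes exact simple structure in the M3PL model when $K\ge2$. Our argument needs some dispersion of the slopes, because traits and guessing parameters are not jointly identified when all slopes are equal (Maris & Bechger, 2009). We have not found the weakest such condition.

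## Supplementary Material

Several devices below are borrowed. Hellinger bracketing and the averaged likelihood ratio are classical (van de Geer, 2000). The Schur complement structure and the normalization orthogonal to the true loadings also appear in Cui and Xu (2026). The second-order calculation follows the approach of Cox and Snell (1968) and of the incidental parameter literature (Fernández-Val & Weidner, 2016).

From now on we write $\theta_i$ for $\theta_i^*$, and $C$ is a constant that may change from line to line. Let

$$f_{ij}(\mu,\beta,\Sigma)=f(Y_{ij};\alpha^\top\mu-b,\alpha^\top\Sigma\alpha,c),\qquad\ell_{ij}=f_{ij}(\theta_i,\beta_j^*,0).$$

Without arguments, $f_{ij}$ is evaluated at $(\mu_i,\beta_j,\Sigma_i)$. The vectors $x_{ij}$ and $z_{ij}$ are evaluated at $(\theta_i,\beta_j^*)$. The errors are $h_i=\mu_i-\theta_i$ and $u_j=\beta_j-\beta_j^*$.

At $v=0$, the function $f$ is the Bernoulli log-likelihood. Moreover,

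$$-f_v=(1-yce^{-f})\,\eta\big(\sqrt{m^2+v}\big)\in(0,\tfrac18],\qquad -Ef_v(Y;m,0,c)=(1-c)\eta(m).\tag{S1}$$

We have $|g^{(l)}(t)|\le C_l(1+t)^{1/2-l}$. Hence every derivative of $f$ of positive order is bounded, provided in the M3PL model that $c$ stays in a compact subset of $(0,1)$.

### S1 Proof of Proposition 1

Evaluate (3) at the true item parameters with $q_i=N(\theta_i,I_K/J)$. By (S1), the value is at least $\sum\ell_{ij}-CN\log J$. So every near-maximizer satisfies

$$\sum_{i,j}(f_{ij}-\ell_{ij})\ge-CN\log J\ge-CNJ(\log n)/n.\tag{S2}$$

Let $\tilde p_{ij}(y)=\exp f(y;m_{ij},v_{ij},c_j)$, and let $p^*_{ij}(y)$ be the true mass function. With $\xi=\sqrt{m^2+v}$,

$$e^{\pm m/2-g(\xi^2)}=e^{(\pm m-\xi)/2}\sigma(\xi).$$

The numbers $c_j$, $1-c_j$, $\sigma(\xi_{ij})$ and $e^{(\pm m_{ij}-\xi_{ij})/2}$ lie in $[0,1]$. Rounding them up to multiples of $n^{-2}$ gives an array $U$ with $\tilde p_{ij}\le U_{ij}\le\tilde p_{ij}+Cn^{-2}$.

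Each comparison with a grid point is either linear in $c_j$ or of the form $\xi_{ij}\le t$ or $\xi_{ij}\le t\pm m_{ij}$. Thus $U$ is determined by the signs of at most $CNJn^2$ polynomials of degree at most 4 in $d\asymp N+J$ variables. Any $p\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(8eDp/d)^d$ sign patterns, zeros included (Warren, 1968; Goldberg & Jerrum, 1995). Since $NJ/(N+J)\le n$, there are at most $\exp\{C(N+J)\log n\}$ arrays $U$.

For a fixed array, put $a_{ij}=\sum_y\sqrt{U_{ij}(y)p_{ij}^*(y)}$. Then

$$E\prod_{i,j}\sqrt{U_{ij}(Y_{ij})/p^*_{ij}(Y_{ij})}=\prod_{i,j}a_{ij}\le\exp\sum_{i,j}(a_{ij}-1).$$

By Markov's inequality and a union bound, with probability at least $1-e^{-(N+J)}$ all arrays satisfy

$$\tfrac12\sum_{i,j}\{\log U_{ij}(Y_{ij})-\ell_{ij}\}\le\sum_{i,j}(a_{ij}-1)+C(N+J)\log n.$$

With (S2), this gives $\sum(1-a_{ij})\le CNJ(\log n)/n$ at every near-maximizer.

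Let $p_j(y\mid\theta)$ be the fitted mass function. We have $\tilde p_{ij}(y)\le p_j(y\mid\mu_i)$ by (S1). The variational bound and Jensen's inequality give

$$\sqrt{\tilde p_{ij}(y)}\le\exp\{\tfrac12E_{q_i}\log p_j(y\mid\theta)\}\le E_{q_i}\sqrt{p_j(y\mid\theta)}.$$

So each of the two terms in the brackets of (4) is at most $2(1-a_{ij})+C/n$. ∎

### S2 The Information Operator

The assumptions of Theorem 1 are in force from here on. Let $H_J$ and $V_J$ be $H$ and $V$ with $\Pi_J$ in place of $\Pi$.

Put $\Lambda(\theta)=\exp\{C_0(1+\|\theta\|)\}$ and $\Lambda_i=\Lambda(\theta_i)$. By (C1), $\Lambda$ has all moments. For $C_0$ and $J$ large, $\Lambda(\theta)$ bounds $2/\min(P,1-P)$ on $\mathcal B$, and it bounds the norms of $H^{-1},V^{-1},H_J^{-1},V_J^{-1}$. Also,

$$\frac1J\sum_j\{P(\mu,\beta_j^*)-P(\theta,\beta_j^*)\}^2\ge\Lambda(\theta)^{-1}(\|\mu-\theta\|^2\wedge1).\tag{S3}$$

For $\|\mu-\theta\|\le1$, this follows from the mean value theorem and $M\succ0$. It extends to all $\mu$ because each summand is nondecreasing along rays from $\theta$.

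By dominated convergence, $\mathcal I$, $k$ and $s$ are continuous. The vector $x$ is a positive multiple of $(\theta,-1,(1+e^{-m})/(1-c))$, whose coordinates are linearly independent analytic functions of $\theta$. Hence $\mathcal I\succeq C^{-1}I$ on $\mathcal B$. It follows that the constants in Theorem 1 are finite and positive.

For $J_0\subset[J]=\{1,\dots,J\}$, use the inner product $\langle u,u'\rangle_{J_0}=|J_0|^{-1}\sum_{j\in J_0}u_j^\top u_j'$. Elements of $\mathcal G$ are identified with their values at the $\beta_j^*$.

**Lemma 1** *(a) On $L^2(\Pi)$, the operator $\mathcal T$ is positive semidefinite with null space $\mathcal G$.*

*(b) The function $\psi_0$ exists and is unique.*

*(c) There is $\lambda>0$ such that, if $J\ge1/\lambda$, $|J_0|\ge(1-\lambda)J$ and $u\perp\mathcal G$ on $J_0$, then*

$$\frac1{|J_0|}\sum_{j\in J_0}u_j^\top\mathcal I(\beta_j^*)u_j-\frac1{|J_0|^2}\sum_{j,l\in J_0}u_j^\top k(\beta_j^*,\beta_l^*)u_l\ge\lambda\|u\|_{J_0}^2 .$$

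*This remains true with $\lambda/2$ on the right if $\mathcal I$ and $k$ are each changed by at most $\lambda/4$ uniformly.*

*Proof.* (a) Completing the square gives

$$\langle u,\mathcal Tu\rangle=\int\min_{h\in\mathbb R^K}\int(x^\top u+z^\top h)^2\,d\Pi\,dF .$$

This vanishes exactly when there is a function $h(\theta)$ such that, almost everywhere,

$$u_\alpha^\top\theta-u_b+u_c\frac{1+e^{b-\alpha^\top\theta}}{1-c}+\alpha^\top h(\theta)=0 .$$

In the M3PL model, (C3) implies that the law of $\alpha$ under $\Pi$ has no atoms. Suppose that $u_c\ne0$ on a set of positive measure. Then infinitely many distinct exponentials $e^{-\alpha^\top\theta}$ lie in the span of the affine functions and the $K$ coordinates of $h$. This contradicts their linear independence, so $u_c=0$.

In either model, applying the identity to $K$ linearly independent slopes shows that $h$ is affine. Therefore $u\in\mathcal G$. Conversely, every $u\in\mathcal G$ satisfies the identity with an affine $h$.

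(b) The operator $\mathcal T$ is self-adjoint, and it is a compact perturbation of an invertible operator. By the Fredholm alternative, it suffices to show that $s\perp\mathcal G$.

Let $u=(G\alpha,w^\top\alpha,0)$ and $h=G^\top\theta-w$. The operators $u^\top\partial_\beta$ and $h^\top\partial_\theta$ agree on functions of $(m,c)$. Hence $x^\top u=z^\top h$ and, by (S1),

$$u^\top\chi_\beta=h^\top\chi_\theta-2(1-c)\eta(m)\,\alpha^\top G^\top V^{-1}\alpha .$$

Integrating over $\Pi$ gives $\int u^\top(\chi_\beta-xz^\top\rho_0)\,d\Pi=h^\top\theta-\operatorname{tr}G$. This has mean zero under $F$. The formula $\psi_0=\mathcal I^{-1}(s+\int k\psi_0\,d\Pi)$ then gives the continuous solution on all of $\mathcal B$.

(c) If not, there are $J\to\infty$, sets with $|J_0|/J\to1$, and unit vectors $u\perp\mathcal G$ along which the quadratic form has $\limsup\le0$. Along a subsequence, the vector measures $|J_0|^{-1}\sum_{j\in J_0}u_j\delta_{\beta_j^*}$ converge weakly. By Cauchy–Schwarz, the limit is $\bar u\,d\Pi$ with $\bar u\in L^2(\Pi)$, and $\bar u\perp\mathcal G$.

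The double sum converges to $\iint\bar u^\top k\bar u\,d\Pi\,d\Pi$. The single sum has $\liminf$ at least $\int\bar u^\top\mathcal I\bar u\,d\Pi$. To see this, use $u^\top\mathcal Iu\ge2w^\top u-w^\top\mathcal I^{-1}w$ and take the supremum over continuous functions $w$.

Thus $\langle\bar u,\mathcal T\bar u\rangle\le0$, and (a) gives $\bar u=0$. But then the double sum tends to zero while the single sum is at least $C^{-1}$, a contradiction. The last claim follows from Cauchy–Schwarz. ∎

### S3 Localization of the Maximizer

**Affine coordinates.** Replace $\phi$ in (3) by a free Gaussian law $\pi=N(\nu,S)$. The enlarged objective is unchanged when an invertible affine map is applied to $\pi$ and all $q_i$, with the items transformed so as to preserve $m_{ij}$ and $v_{ij}$. Every point can be mapped to one with $\pi=\phi$. Hence the supremum is unchanged, and we may describe a near-maximizer in any affine coordinates.

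**A likely event.** For $p\in[0,1]$, define

$$\varphi_{ij}(p)=2\log\frac{p^{Y_{ij}}(1-p)^{1-Y_{ij}}+e^{\ell_{ij}}}{2e^{\ell_{ij}}},\qquad\bar\varphi_{ij}(p)=E\{\varphi_{ij}(p)\mid\theta_i\}.$$

By concavity of the logarithm, $\varphi_{ij}(p)$ is at least the log-likelihood ratio of $p$ against $P_{ij}^*$. It is $\Lambda_i$-Lipschitz in $p$, and $|\varphi_{ij}|\le C(1+\|\theta_i\|)$. Pinsker's inequality gives $\bar\varphi_{ij}(p)\le-(p-P_{ij}^*)^2$. Set

$$Z_i=\sup_\mu\Big|\frac1J\sum_j(\varphi_{ij}-\bar\varphi_{ij})\{P(\mu,\beta_j^*)\}\Big|,\qquad Z_j'=\sup_\beta\Big|\frac1N\sum_i(\varphi_{ij}-\bar\varphi_{ij})\{P(\theta_i,\beta)\}\Big| .$$

Call person $i$ *regular* if $\Lambda_i\le n^{1/40}$ and $Z_i\le n^{-1/5}$.

In $Z_i$, round the logistic values to multiples of $1/J$. This changes the average by at most $2\Lambda_i/J$. By the sign pattern bound, it leaves at most $CJ^{2K}$ vectors as $\mu$ varies. Hoeffding's inequality given $\theta_i$, together with the moments of $\Lambda_i$, shows that person $i$ is irregular with probability $O(n^{-D})$ for every $D$.

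For $Z_j'$, round $c$ and the logistic values to multiples of $1/N$. On the event $N^{-1}\sum_i\Lambda_i^2\le C$, the same argument gives $\Pr(Z_j'>t+C/N\mid\Theta^*)\le N^Ce^{-Nt^2/C}$. Since $\log J=o(N)$, we get $\max_jZ_j'=o_P(1)$.

Superscripts on $\ell_{ij}$ denote derivatives of $f_{ij}$ at $(\theta_i,\beta_j^*,0)$, with $\theta$ referring to the first argument. Let $W$ be the matrix with blocks

$$W_{ij}=H_J(\theta_i)^{-1}(\ell^{\theta\beta}_{ij}+z_{ij}x_{ij}^\top).$$

Given $\Theta^*$, the blocks are independent and centered. In the expansion of $E\operatorname{tr}\{(WW^\top)^2\}$, only terms with a repeated person or a repeated item survive. So this expectation is at most $C(NJ^2+N^2J)$, and $\|W\|=O_P(n^{-1/4}\sqrt{NJ})$.

We can therefore choose events $\Omega$, with probability tending to one, on which the following hold with deterministic $o(1)$ terms.

1. Inequality (4) holds, and $N^{-1}\sum_i\Lambda_i^2\le C$.
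2. The empirical law of the $\theta_i$ converges to $F$ weakly, uniformly over half-spaces, and uniformly over the functions $\{P(\cdot,\beta)-P(\cdot,\beta')\}^2$. The last class is Glivenko–Cantelli because it is a fixed polynomial in bounded VC-subgraph classes.
3. $\max_jZ_j'=o(1)$ and $\|W\|\le n^{-1/5}\sqrt{NJ}$.
4. $J\sum_{i\text{ irregular}}(1+\|\theta_i\|^2)=o(N)$, and no person is irregular when $N\le J$.

In the rest of this section we argue along an arbitrary sequence of outcomes in $\Omega$ and of near-maximizers. All conclusions are therefore uniform over both. An array tends to zero *in proportion* if, for every $\delta>0$, the fraction of its entries with norm above $\delta$ tends to zero.

For vectors $a,a'$, a vector $w\ne0$ and $t>0$, we will use

$$|\sigma(a'^\top w)-\sigma(a^\top w)|\le\mathbf 1\{|a^\top w|\le2t\|w\|\}+\min(1,\|a'-a\|/t).\tag{S4}$$

Indeed, suppose that the indicator is zero and $\|a'-a\|\le t$. Then the left side is at most $\|a'-a\|\,\|w\|e^{-t\|w\|}\le\|a'-a\|/t$.

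**Lemma 2** *Suppose that $h_i\to0$ in proportion, and let $I$ be a set of $N-o(N)$ persons. For each $\delta>0$ there is $\lambda_\delta>0$ such that eventually every item with $\|u_j\|>\delta$ satisfies*

$$\frac1N\sum_i\{P(\mu_i,\beta_j)-P_{ij}^*\}^2\ge\lambda_\delta,\qquad\sum_{i\in I}f_{ij}\le\sum_{i=1}^N\ell_{ij}-\lambda_\delta N .$$

*Proof.* We first show that $\int\{P(\theta,\beta)-P(\theta,\beta^*)\}^2dF$ is bounded away from zero over $\beta^*\in\mathcal B$ and $\|\beta-\beta^*\|\ge\delta$. Along a subsequence of any sequence of such pairs, $\beta^*$ converges and $P(\cdot,\beta)$ converges almost everywhere. The limit is either a function with values in $\{c,1\}$ for some $c$, or a response function with a parameter different from $\beta^*$.

The first kind of limit differs from $P(\cdot,\beta^*)$. In the M2PL model this is because $c=0$, and in the M3PL model it is because $\alpha^*\ne0$. The second kind also differs from it. Equality $F$-almost everywhere would give equality everywhere by analyticity, and this determines the parameter.

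Next apply (S4) with $a=(\theta_i,-1)$, $a'=(\mu_i,-1)$ and $w=(\alpha,b)$. Since $F$ has a density, compactness gives $\sup_{\|w\|=1}F\{|(\theta,-1)^\top w|\le2t\}\to0$ as $t\to0$. By property 2,

$$\sup_\beta\frac1N\sum_i|P(\mu_i,\beta)-P(\theta_i,\beta)|\to0 .$$

Using property 2 again proves the first inequality.

For the second, put $p_i=P(\mu_i,\beta_j)$ for $i\in I$ and $p_i=Y_{ij}$ otherwise. By (S1), the Lipschitz bound, Cauchy–Schwarz and property 1,

$$\frac1N\Big(\sum_{i\in I}f_{ij}-\sum_i\ell_{ij}\Big)\le\frac1N\sum_i\varphi_{ij}(p_i)\le Z_j'+o(1)-\frac1N\sum_i\{P(\theta_i,\beta_j)-P^*_{ij}\}^2 .$$

Properties 2 and 3 finish the proof. ∎

**Lemma 3** *Every near-maximizer has affine coordinates in which $h_i\to0$ in proportion and*

$$\frac1J\sum_j(\|u_j\|^2\wedge1)\le C\,\frac{\log n}n.$$

*If $\max_j\|u_j\|\to0$ in these coordinates, then eventually $u\perp\mathcal G$ on $[J]$.*

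*Proof. Step 1: the linear predictors converge.* Let $m_{ij}^*=\alpha_j^{*\top}\theta_i-b_j^*$. We claim that $m_{ij}-m_{ij}^*\to0$ in proportion. In the M2PL model this follows from (4) and the tightness of the $m^*_{ij}$.

In the M3PL model, the fitted odds are $\gamma_j+e^{\tilde m_{ij}}$, where

$$\gamma_j=\frac{c_j}{1-c_j},\qquad\tilde m_{ij}=m_{ij}-\log(1-c_j).$$

By (4) and tightness, the fitted odds minus the true odds tend to zero in proportion. For each $\delta>0$, (C3) and property 2 give a positive lower bound, uniform in $j$, on the fraction of persons with $e^{\tilde m_{ij}^*}<\delta/2$. If $\gamma_j>\gamma_j^*+\delta$, the odds of all these persons are wrong by at least $\delta/2$. Hence $(\gamma_j-\gamma_j^*)_+\to0$ in proportion. With $\zeta_j=(\gamma_j^*-\gamma_j)_+\in[0,C]$, it follows that

$$\tilde m_{ij}-\log(e^{\tilde m_{ij}^*}+\zeta_j)\to0\quad\text{in proportion}.\tag{S5}$$

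Take any subsequential weak limit $\tilde\Pi$ of the empirical law of $(\beta_j^*,\zeta_j)$. The columns of $(\tilde m_{ij})$ and the column of ones span a space of dimension at most $K+1$. So the determinant formed from any $K+2$ persons, the column of ones and any $K+1$ items is zero. Average $|\det|\wedge1$ over all such choices and use (S5). In the limit, the corresponding determinant of the constant $1$ and the functions

$$\theta\mapsto\log\{e^{\alpha^\top\theta-b}/(1-c)+\zeta\}$$

vanishes almost everywhere. By continuity, it vanishes on the supports. Since $F$ has full support, any $K+1$ of these functions with $(\beta,\zeta)\in\operatorname{supp}\tilde\Pi$ are linearly dependent modulo constants.

Suppose that $\tilde\Pi(\zeta>0)>0$. Because the law of $\alpha$ has no atoms, we can choose $K+1$ support points with $\zeta>0$ whose slopes are distinct up to sign. Restrict the functions to a line $\theta=tw$ for which the numbers $|\alpha^\top w|$ are distinct and nonzero. Modulo affine functions of $t$, each becomes $\log(1+de^{-|\alpha^\top w|t})$ for some $d>0$.

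A linear combination of the latter functions that is affine must vanish, since it tends to zero as $t\to\infty$. The distinct decay rates then force every coefficient to be zero. This is a contradiction. So $\zeta_j\to0$ in proportion, and the claim follows from (S5).

*Step 2: a first choice of coordinates.* Since $M\succ0$, the support of $\Pi$ contains $K$ linearly independent slopes. By Step 1, we can choose items $j_1,\dots,j_K$ with true slopes near these, such that each $m_{ij_l}-m^*_{ij_l}$ tends to zero in proportion over $i$.

Define $\mu_i'$ by $\alpha_{j_l}^{*\top}\mu_i'-b_{j_l}^*=m_{ij_l}$ for $l\le K$. Then $\mu_i'$ is an affine function of $\mu_i$, and $\mu_i'-\theta_i\to0$ in proportion. The affine map is eventually invertible, since otherwise most $\theta_i$ would lie in a slab of vanishing width. We adopt these coordinates. By Lemma 2 and (4), for each $\delta>0$ at most $C_\delta J(\log n)/n$ items have $\|u_j\|>\delta$.

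*Step 3: the rate.* Let $R$ be large and $\delta$ small, and put $J_0=\{j:\|u_j\|\le\delta\}$. By Step 2, $\|u\|_{J_0}\to0$.

An affine change of coordinates sends $(\alpha_j,b_j)$ to $(G\alpha_j,b_j+w^\top\alpha_j)$. The condition $u\perp\mathcal G$ on $J_0$ is a linear system for $(G,w)$, whose coefficient matrix $|J_0|^{-1}\sum_{j\in J_0}\alpha_j\alpha_j^{*\top}$ tends to $M$. Its solution is $(I_K,0)+o(1)$. We make this change and keep the same set $J_0$. Then $\|u_j\|\le2\delta$ on $J_0$, and still $h_i\to0$ in proportion.

Let $I_0=\{i:\|\theta_i\|\le R,\ \|h_i\|\le\delta\}$. On $I_0\times J_0$,

$$\frac{P(\mu_i,\beta_j)-P_{ij}^*}{\sqrt{P_{ij}^*(1-P_{ij}^*)}}=x_{ij}^\top u_j+z_{ij}^\top h_i+O_R\{\delta(\|u_j\|+\|h_i\|)\}.\tag{S6}$$

Put $Q=(N|J_0|)^{-1}\sum_{I_0\times J_0}(x_{ij}^\top u_j+z_{ij}^\top h_i)^2$. Minimizing over the $h_i$ gives a quadratic form as in Lemma 1(c). Its coefficients converge uniformly to $\mathcal I$ and $k$ with the integrals restricted to $\|\theta\|\le R$. For $R$ large, therefore, $Q\ge\lambda\|u\|_{J_0}^2/2$.

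The test information is bounded below on $I_0$, so $N^{-1}\sum_{I_0}\|h_i\|^2\le C_R(Q+\|u\|^2_{J_0})\le C_RQ$. Choose $\delta$ so small that the mean square of the remainder in (S6) is at most $Q/4$. Then (4) gives $Q\le C(\log n)/n$. Together with the bound on $J-|J_0|$, this proves the rate.

The last change of coordinates was $o(1)$. So $\max_j\|u_j\|\to0$ implies that eventually $J_0=[J]$. ∎

We use the coordinates of Lemma 3 from now on. Put $\epsilon=n^{-2/5}$ and $\tau=n^{-1/20}$, so that eventually $J^{-1}\sum_j(\|u_j\|\wedge1)\le\epsilon$. Call person $i$ *well fitted* if $\|h_i\|\le\tau$ and $\|\Sigma_i\|\le\tau$.

**Lemma 4** *Eventually, every regular person satisfies $J^{-1}\sum_j(f_{ij}-\ell_{ij})\le n^{-1/6}$. If a regular person is not well fitted, this average is at most $-n^{-1/8}/2$.*

*Proof.* Let $t=n^{-1/5}$. For $\|\mu\|\le1/t$, the Lipschitz property of $\sigma$ gives

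$$\frac1J\sum_j|P(\mu,\beta_j)-P(\mu,\beta_j^*)|\le C\epsilon/t=Ct.\tag{S7}$$

In the M3PL model, (S7) also holds for $\|\mu\|>1/t$. Apply (S4) with $a=(\alpha_j^*,b_j^*)$, $a'=(\alpha_j,b_j)$ and $w=(\mu,-1)$. The indicator is nonzero only if $|\alpha_j^{*\top}\mu|\le Ct\|\mu\|$, and by (C3) there are at most $CJt$ such items.

Fix a small $\delta>0$ and let $T=\{j:\|u_j\|>\delta\}$, so that $|T|\le J\epsilon/\delta$. Define

$$D_i(\mu)=\frac1J\sum_{j\notin T}f_{ij}(\mu,\beta_j,0)-\frac1J\sum_j\ell_{ij}.$$

Since $f\le0$ and $f_v<0$, the average in the lemma is at most $D_i(\mu_i)$.

Bound $D_i(\mu)$ by $J^{-1}\sum_j\varphi_{ij}(p_j)$, where $p_j=P(\mu,\beta_j)$ off $T$ and $p_j=Y_{ij}$ on $T$. Wherever (S7) holds, regularity and (S3) give

$$D_i(\mu)\le C\Lambda_it+Z_i-\Lambda_i^{-1}(\|\mu-\theta_i\|^2\wedge1)\le n^{-1/6}-n^{-1/40}(\|\mu-\theta_i\|^2\wedge1).$$

In the M3PL model, this yields $D_i(\mu)\le-n^{-1/8}/2$ whenever $\|\mu-\theta_i\|\ge\tau$.

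In the M2PL model, the display applies on the ball $\|\mu-\theta_i\|\le\tau$, and it gives the same bound on the boundary of that ball. The bound extends outside the ball, because $D_i$ is concave and $D_i(\theta_i)\ge-C\epsilon(1+\|\theta_i\|)>-n^{-1/8}/2$.

It remains to treat $\|h_i\|\le\tau<\|\Sigma_i\|$. For $j\notin T$ and $C_0$ large, (S1) gives

$$f_{ij}\le f_{ij}(\mu_i,\beta_j,0)-\Lambda_i^{-1}(v_{ij}\wedge1).$$

If $w$ is a leading unit eigenvector of $\Sigma_i$, then $v_{ij}\ge\tau(w^\top\alpha_j)^2$. Since $M\succ0$, the additional average loss is at least $n^{-3/40}/C\ge n^{-1/8}$. ∎

**Lemma 5** *For near-maximizers, $\nu\to0$, $S\to I_K$ and $\max_j\|u_j\|\to0$. Eventually a maximizer exists, and at any maximizer all regular persons are well fitted.*

*Proof.* Let $\mathcal R$ be the set of persons who are irregular or not well fitted. Summing Lemma 4 over persons and using (S2) and property 4 gives $|\mathcal R|=o(N)$.

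Fix a small $\delta>0$ and let $T=\{j:\|u_j\|>\delta\}$. We make three changes at once:

- each item in $T$ is replaced by its true value;
- each $q_i$ with $i\in\mathcal R$ is replaced by $N(\theta_i,I_K/J)$;
- $\pi$ is replaced by $\phi$.

For $i\in\mathcal R$, the new contribution to $L$, including its KL term, is at least

$$\sum_j\ell_{ij}-CJ\epsilon(1+\|\theta_i\|^2).\tag{S8}$$

For regular $i\in\mathcal R$, this exceeds the old $\sum_jf_{ij}$ by Lemma 4. For irregular persons, the total shortfall is $o(N)$ by property 4 and $f\le0$.

For $i\notin\mathcal R$, the only data terms that change are those with $j\in T$. For each such $j$, their new sum is at least $\sum_i\ell_{ij}-CN\tau$. By Lemma 2, this exceeds their old sum.

Let $\bar q$ be the Gaussian law with the same first two moments as the average of the $q_i$ over $i\notin\mathcal R$. Properties 1 and 2 give $KL(\bar q\|\phi)\to0$. Since $\log(\phi/\pi)$ is quadratic,

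$$\sum_{i\notin\mathcal R}\{KL(q_i\|\pi)-KL(q_i\|\phi)\}=(N-|\mathcal R|)\{KL(\bar q\|\pi)-KL(\bar q\|\phi)\}.$$

The changes can increase $L$ by at most 1. Therefore

$$\sum_{i\in\mathcal R}KL(q_i\|\pi)+(N-|\mathcal R|)\,KL(\bar q\|\pi)\le o(N).$$

The second term gives $\nu\to0$ and $S\to I_K$. It follows that $\|\mu_i\|^2+\operatorname{tr}\Sigma_i\le C\{1+KL(q_i\|\pi)\}$. The first term then gives

$$\frac1N\sum_{i=1}^N(\|h_i\|^2+\operatorname{tr}\Sigma_i)\to0 .$$

Return to the unchanged point, and suppose that $j\in T$. Replacing only $\beta_j$ by $\beta_j^*$ makes this item's contribution at least $\sum_i\ell_{ij}-o(N)$. By Lemma 2, this increases $L$ by at least $\lambda_\delta N-o(N)>1$, which is impossible. So $T$ is eventually empty for every $\delta$.

For fixed data, the near-maximizers in these coordinates now have $\beta_j$, $\nu$ and $S$ in compact subsets of their parameter spaces. Their KL terms are bounded by $1-\sup L$, so the $q_i$ also lie in a compact set. By continuity, $L$ attains its supremum.

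Finally, (S8) remains valid with $\pi$ in place of $\phi$. A regular person who is not well fitted could therefore be improved alone, which cannot happen at a maximizer. ∎

### S4 Expansion of the Estimating Equations

We now work at a maximizer. By Lemmas 3 and 5, $u\perp\mathcal G$ on $[J]$, and this condition determines the coordinates uniquely.

For an array $X_{ij}$, write $X=O_*(t)$ if

$$\max_jE\Big[\mathbf 1_\Omega\,\frac1N\sum_i\|X_{ij}\|^p\Big]=O(t^p)\quad\text{for every }p\ge1 .$$

Define $o_*(t)$ in the same way. Either index may be absent. These orders multiply by Hölder's inequality, and averaging over either index preserves them. We have $\Lambda_i=O_*(1)$. Averages of independent, or conditionally independent, centered terms are bounded with the Marcinkiewicz–Zygmund inequality after dropping $\mathbf 1_\Omega$.

The maximizer is an interior point, so

$$\sum_j\partial_\mu f_{ij}=S^{-1}(\mu_i-\nu),\qquad\sum_i\partial_\beta f_{ij}=0,\qquad\Sigma_i^{-1}=S^{-1}-2\sum_jf_v\,\alpha_j\alpha_j^\top.\tag{S9}$$

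Write $H_i=H_J(\theta_i)$ and $V_i=V_J(\theta_i)$. Define

$$e_i=H_i^{-1}\frac1J\sum_j\ell^\theta_{ij}=O_*(J^{-1/2}).$$

Given $\theta_i$, this vector has mean zero and covariance $H_i^{-1}/J$.

**Step 1: preliminary orders.** Equations (S9) give $\|\mu_i\|\le CJ$ and $\|\Sigma_i\|\le C$ for every person. The indicator of irregularity is $O_*(J^{-D})$ for every $D$. Indeed, it is zero on $\Omega$ when $N\le J$, and otherwise $n=J$. Irregular persons are therefore negligible in this step.

For regular persons, (S1) and (S9) give $\|\Sigma_i\|\le C\Lambda_i/J$. Hence $\Sigma_i=O_*(1/J)$. For these persons, the first equation of (S9) gives

$$H_ih_i=O_*(\epsilon)+O(\|h_i\|^2).$$

The last term can be absorbed, because $\|H_i^{-1}\|\,\|h_i\|\le n^{-1/40}$. Thus $h_i=O_*(\epsilon)$.

The second equation and property 1 now give $\mathcal I(\beta_j^*)u_j=O_*(\epsilon)+O(\|u_j\|^2)$. By Lemma 5, $u_j=O_*(\epsilon)$. The third equation and (S1) then give $\Sigma_i^{-1}/J=V_i+O_*(\epsilon)$, and so

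$$\Sigma_i=V_i^{-1}/J+O_*(\epsilon/J).\tag{S10}$$

**Step 2: the person equations.** Suppose that $u_j=O_*(t)$, where $r\le t\le\epsilon$. The first equation of (S9) gives $h_i=e_i+O_*(t+\epsilon^2)$. For $a\in\{\theta,\beta\}$, put

$$R_{ij}^a=\tfrac12\ell_{ij}^{a\theta\theta}[e_i,e_i]+\ell_{ij}^{a\Sigma}[V_i^{-1}]/J .$$

The derivatives of $f_{ij}$ grow at most polynomially in $\|\mu\|$. Also $1/J\le\epsilon^2$ and $\epsilon^3=o(r)$. Taylor's theorem and (S10) therefore give

$$\partial_af_{ij}=\ell_{ij}^a+\ell_{ij}^{a\theta}h_i+\ell_{ij}^{a\beta}u_j+R_{ij}^a+O_*(\epsilon t)+o_*(r).\tag{S11}$$

Since $S^{-1}(\mu_i-\nu)=\theta_i+o_*(1)$, the person equation becomes

$$h_i=e_i+Q_i-H_i^{-1}\frac1J\sum_lz_{il}x_{il}^\top u_l+\omega_i+O_*(\epsilon t)+o_*(r),\tag{S12}$$

where

$$Q_i=\frac{H_i^{-1}}J\Big[\sum_j\big\{(\ell_{ij}^{\theta\theta}+z_{ij}z_{ij}^\top)e_i+R_{ij}^\theta\big\}-\theta_i\Big],\qquad\omega_i=\frac1J\sum_jW_{ij}u_j .$$

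The term $Q_i$ is $O_*(1/J)$ and depends only on the trait and responses of person $i$. By Hölder's inequality and property 3,

$$\omega_i=O_*(t),\qquad\frac1N\sum_i\|\omega_i\|^2\le n^{-2/5}\|u\|_{[J]}^2.\tag{S13}$$

**Step 3: means of the second-order terms.** Let $\vartheta=\operatorname{logit}P$, and let subscripts denote derivatives. Then $\ell^a=(Y-P)\vartheta_a$. For coordinates $p,p'$ of $\theta$, differentiation gives, conditionally on $\theta$,

$$E\,\ell^{ap}\ell^{p'}=\vartheta_{ap}P_{p'},\qquad E\,\ell^{app'}=-\vartheta_{ap}P_{p'}-\vartheta_{ap'}P_p-\vartheta_aP_{pp'}.$$

Contract the first expression plus half the second with the symmetric matrix $H^{-1}$. The terms in $\vartheta_{ap}$ cancel, and what remains is the first term of $\chi_a$.

Replacing one response $Y_{ij}$ by a conditionally independent copy changes $e_i$ by $O_*(1/J)$ and $Q_i$ by $O_*(J^{-3/2})$. Given $\theta_i$, therefore, the mean of a derivative of $\ell_{ij}$ times $e_ie_i^\top$ or $Q_i$ factorizes up to an error $O_*(J^{-3/2})$. Since $H_J\to H$ and $V_J\to V$, dominated convergence yields

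$$E(\ell_{ij}^{a\theta}e_i+R^a_{ij}\mid\theta_i)=\frac{\chi_a(\theta_i,\beta_j^*)+o_*(1)}J,\qquad E(Q_i\mid\theta_i)=\frac{\rho_0(\theta_i)+o_*(1)}J .$$

The variables $\ell_{ij}^{\beta\theta}(e_i+Q_i)+R_{ij}^\beta$ are independent over $i$ and are $O_*(J^{-1/2})$. Using $E(\ell_{ij}^{\beta\theta}\mid\theta_i)=-x_{ij}z_{ij}^\top$ and $(NJ)^{-1/2}=o(r)$, we obtain

$$\frac1N\sum_i\big\{\ell_{ij}^{\beta\theta}(e_i+Q_i)+R_{ij}^\beta\big\}=\frac{s(\beta_j^*)}J+o_*(r).\tag{S14}$$

**Step 4: the item equations.** Let $k_J$ be $k$ with $H_J$ in place of $H$, so that $k_J\to k$ uniformly. Put

$$(\mathcal T_Ju)_j=\mathcal I(\beta_j^*)u_j-\frac1J\sum_lk_J(\beta_j^*,\beta_l^*)u_l .$$

Insert (S11) and (S12) in the second equation of (S9). The averages

$$-\frac1N\sum_i\ell_{ij}^{\beta\beta}\qquad\text{and}\qquad-\frac1N\sum_i\ell^{\beta\theta}_{ij}H_i^{-1}z_{il}x_{il}^\top$$

differ from $\mathcal I(\beta_j^*)$ and $k_J(\beta_j^*,\beta_l^*)$ by $O(N^{-1/2})$ in every $L^p$, uniformly in $j$ and $l$. By Cauchy–Schwarz and (S13), the terms in $\omega_i$ contribute $O_*(n^{-1/5}t)$. Together with (S14), this gives

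$$(\mathcal T_Ju)_j=\mathcal I(\beta_j^*)d_j+s(\beta_j^*)/J+O_*(n^{-1/5}t)+o_*(r).\tag{S15}$$

For any array $u'$, we have the stability bound

$$\|u_j'\|\le C\big\{\|(\mathcal T_Ju')_j\|+\|\mathcal T_Ju'\|_{[J]}+\|\operatorname{proj}_{\mathcal G}u'\|_{[J]}\big\}.\tag{S16}$$

To prove it, apply Lemma 1(c) to $u'-\operatorname{proj}_{\mathcal G}u'$. This bounds $\|u'\|_{[J]}$ by the last two terms. Then solve the definition of $(\mathcal T_Ju')_j$ for $u_j'$.

By (S15) and (S16), $u_j=O_*(t)$ implies $u_j=O_*\{\max(r,n^{-1/5}t)\}$. Start from $t=\epsilon$ and apply this three times. Since $r\ge1/n$, we get $u_j=O_*(r)$. From now on $t=r$, and (S13) with interpolation between moments gives $\omega_i=o_*(r)$.

Let $u_j^0=d_j+\psi_0(\beta_j^*)/J$. Given $\Theta^*$, the $d_j$ are independent and centered. Their averages over $j$, with $O_*(1)$ weights that depend only on $\Theta^*$, are thus $O_*\{(NJ)^{-1/2}\}$. By the definition of $\psi_0$ and the convergence $\Pi_J\to\Pi$, both $\mathcal T_J(u-u^0)$ and $\operatorname{proj}_{\mathcal G}(u-u^0)$ are $o_*(r)$. Now (S16) and (S12) give

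$$u_j=d_j+\frac{\psi_0(\beta_j^*)}J+o_*(r),\qquad h_i=e_i+Q_i+\frac{(\rho_1-\rho_0)(\theta_i)}J+o_*(r).\tag{S17}$$

### S5 Proofs of the Theorems and the Corollary

At a maximizer, $\pi$ matches the first two moments of the average of the $q_i$:

$$\nu=\frac1N\sum_i\mu_i,\qquad S=\frac1N\sum_i(\mu_i\mu_i^\top+\Sigma_i)-\nu\nu^\top .$$

By (S10), (S17), the conditional moments of $e_i$ and $Q_i$, and independence over persons,

$$\nu=\bar\theta+\frac1J\int\rho_1\,dF+o_*(r),\qquad S=\frac1N\sum_i\theta_i\theta_i^\top+\frac\Delta J+o_*(r).\tag{S18}$$

Transforming back to $\pi=\phi$ leaves $c_j$ unchanged and gives

$$\hat\alpha_j=S^{1/2}\alpha_j,\quad\hat b_j=b_j-\alpha_j^\top\nu,\quad\hat\mu_i=S^{-1/2}(\mu_i-\nu),\quad\hat\Sigma_i=S^{-1/2}\Sigma_iS^{-1/2}.\tag{S19}$$

Since $u\perp\mathcal G$, we have $A^{*\top}A=A^{*\top}A^*$. So $(A^{*\top}A^*)^{-1}A^{*\top}\hat A=S^{1/2}$, and (S19) uses the rotation fixed in Section 3.3. The claim about $\hat\Sigma_i$ in Remark 4 follows from (S10) and (S19).

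*Proof of Theorem 1.* Existence is part of Lemma 5. The loss does not depend on the rotation, and

$$\mathcal E=\frac1{NJ}\sum_{i,j}\big\{(\hat\alpha_j^\top\hat\mu_i-\alpha_j^{*\top}\theta_i)^2+v_{ij}\big\}.$$

By (S10), the average of the $v_{ij}$ is $\{\kappa_V+o_P(1)\}/J$. Let $d_{j,\alpha}$ be the slope part of $d_j$. By (S17)–(S19),

$$\hat\alpha_j^\top\hat\mu_i-\alpha_j^{*\top}\theta_i=\alpha_j^{*\top}e_i+d_{j,\alpha}^\top\theta_i-\alpha_j^{*\top}\bar\theta+o_*(n^{-1/2}).$$

The mean square of the first term is $\{\kappa_H+o_P(1)\}/J$, by independence over persons. Given $\Theta^*$, the $d_j$ are independent with covariance $\{\mathcal I(\beta_j^*)^{-1}+o_*(1)\}/N$. So the mean square of the second term is $\{\kappa_I+o_P(1)\}/N$. The mean square of the third is $\bar\theta^\top M\bar\theta+o_P(1/N)$.

The averages $N^{-1}\sum_ie_i$, $N^{-1}\sum_ie_i\theta_i^\top$ and $J^{-1}\sum_jd_{j,\alpha}\alpha_j^{*\top}$ are all $O_P\{(NJ)^{-1/2}\}$, and $\bar\theta=O_P(N^{-1/2})$. Hence the three cross terms are $o_P(1/N)$. The remainder contributes $o_P(1/n)$ by Cauchy–Schwarz. ∎

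*Proof of Theorem 2.* By (S18), $S-I_K=O_*(r)$. Thus $S^{1/2}=I_K+(S-I_K)/2+o_*(r)$. Substituting (S17) and (S18) in (S19) gives the stated expansion with $\mathrm{rem}_j=o_*(r)$. This implies both bounds on the remainder.

The rate follows because $d_j+d_j'=O_*(N^{-1/2})$ and $\psi$ is bounded. For fixed $j$, the vector $d_j+d_j'$ is an average of independent and identically distributed centered vectors. Its two parts are uncorrelated, since $E(d_j\mid\Theta^*)=0$. The central limit theorem finishes the proof. ∎

*Proof of Corollary 1.* Here $\Pi$ has $K$ atoms with linearly independent slopes. Hence $L^2(\Pi)=\mathcal G$, so $\psi_0=0$ on the atoms and $\rho_1=\rho_0$.

The matrices $H$ and $V$ are diagonal. Write $t$ for the $l$th coordinate of $\theta$, and let $m=at$. The $l$th diagonal entries are

$$H_l(t)=\frac{a^2}{2K(1+\cosh m)},\qquad V_l(t)=H_l(t)\,\frac{\sinh m}{m}.$$

In the M2PL model $f_v=-\eta(m)$ at $v=0$. So the $l$th coordinate of $\rho_0$ is

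$$-\frac1{H_l}\Big(t+\frac{H_l'}{2H_l}+\frac{V_l'}{2V_l}\Big).$$

This is an odd function of $t$ alone. Thus $\int\rho_1\,dF=0$ and $\Delta$ is diagonal.

Gaussian integration by parts gives $E(t^2/H_l)=E(1/H_l-tH_l'/H_l^2)$. Therefore

$$\Delta_{ll}=-E\,\frac{t\{\log(V_l/H_l)\}'+1-H_l/V_l}{H_l}=-E\,\frac{m(\cosh m-1)}{H_l\sinh m}=-\frac{2K}{a^2}\,E(m\sinh m).$$

Since $m\sim N(0,a^2)$, we have $E(m\sinh m)=a^2e^{a^2/2}$. Hence $\Delta=-2Ke^{a^2/2}I_K$, which gives the formula for $\psi$. The last assertion follows from Theorem 2, because $\psi(\beta_j^*)\ne0$. ∎
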